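# How Many Followers Can One Ambiguous Commitment Steer? The Case of Gaussian Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coupled Stackelberg games, in which a leader with $n$ actions announces one set of mixed strategies and $k$ ambiguity-averse followers play maxmin responses, possibly mixed. Collina, Derr and Roth constructed games in which such an ambiguous commitment is worth unboundedly more than a classical one. We ask what it is worth in a typical game.

Let all payoffs be independent standard Gaussians, and give each follower a fixed number $m\ge2$ of actions. The best classical commitment has expected value $O(\sqrt{nk})$. We prove that the best ambiguous commitment has expected value $\Theta(k^{1-1/(n-2)})$ for all $5\le n\le e^k$, under any tie-breaking and with constants depending only on $m$. For $n\le3$ the value is $\Theta(\sqrt k)$. For $n=4$ we place it between the orders $\sqrt{k\log k}$ and $\sqrt k\log k$. So for fixed $n$, the ratio of the two expected values is unbounded exactly when $n\ge4$.

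We then compare the leader with a dictator who chooses the followers' actions herself. As $k\to\infty$ with $\log n=o(k)$, ambiguity earns a $1-o(1)$ share of the dictator's expected payoff if and only if $n/\log k\to\infty$. A classical commitment needs $n=\Omega(k)$ to earn any constant share. In Gaussian zero-sum games, in the same regime, $n/\log k\to\infty$ still suffices, while classical commitments earn at most a vanishing share.

## 1 Introduction

A Stackelberg leader who faces many followers often has to make the same commitment to all of them. Collina, Derr and Roth (2024) showed that she can then profit from ambiguity. She announces a *set* of mixed strategies, each follower maximizes his worst-case payoff over the set, and she is judged by her own worst case. With one follower who may mix, this gains nothing. With two, it can gain an unbounded factor.

The games that establish this are built by hand. Each follower has a safe action and a risky one, and the leader has a separate action that punishes each follower's risky choice. The motivating example, an airport with one spot check per type of threat, has the same shape. This suggests two questions. Does the advantage survive when nobody has designed the payoffs? And does the leader need as many actions as she has followers?

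We answer both questions for games with Gaussian payoffs. With independent payoffs, the advantage grows without bound in the number of followers once the leader has four actions, and it stays bounded if she has two or three. With slightly more than $\log k$ actions, one public announcement makes almost all of the $k$ followers play actions of her choosing.

For intuition, note that a classical commitment is a single point, and all followers respond to that point. An ambiguous commitment is read differently by different followers, because each attends to the point that is worst for him. The leader can therefore reserve an extreme point for one follower and adjust it with only him in mind.

In our main construction, one action carries most of the probability and earns the payoff, and a second makes the set curved. The other $n-2$ actions are the coordinates of an *address*. In dimension $n-2$, a sample of $k$ addresses has spacing about $k^{-1/(n-2)}$. This is how far a follower's mixture can be pushed before his worst case jumps to a neighbor's point. Summing over followers gives $k^{1-1/(n-2)}$, and we prove that for $5\le n\le e^k$ no commitment does better by more than a constant factor.

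### 1.1 Overview of Our Contributions

Throughout, the number $m$ of follower actions is fixed. Payoffs are independent standard Gaussians unless we say that the game is zero-sum.

- In Section 3, we define the model and its benchmarks.
- In Section 4, we prove the upper bounds of Table 1 (Theorem 1). The main step is a dimension-free stability estimate for maxmin responses (Lemma 2).
- In Section 5, we prove the lower bounds (Theorems 2 and 3). The bounds on the ambiguous value match except at $n=4$, where we leave a factor of $\sqrt{\log k}$ open. For fixed $n\ge5$, we also show that a constant share of the optimum requires $\Omega(k/\log k)$ extreme points (Corollary 2).
- In Section 6, we show that $n\asymp\log k$ is the threshold for controlling the followers (Theorem 4). We also show that in zero-sum games the additive advantage is linear in $k$ for every fixed $n\ge2$ (Theorem 5).

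| Leader actions | Classical commitment | Ambiguous commitment |
|---|---|---|
| $n=2,3$ | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ |
| $n=4$ | $\Theta(\sqrt k)$ | $\Omega(\sqrt{k\log k})$ and $O(\sqrt k\log k)$ |
| $5\le n\le e^k$ | $O(\sqrt{nk})$ | $\Theta(k^{1-1/(n-2)})$ |
| $n/\log k\to\infty$, $\log n=o(k)$ | $O(\sqrt{nk})$ | $(1-o(1))\times$ dictator value |

*Table 1: Expected optimal values with independent Gaussian payoffs. Constants depend only on $m$.*

## 2 Related Work

The closest work is Collina, Derr and Roth (2024), whose model we use unchanged. It rests on the maxmin preferences of Gilboa and Schmeidler (1989). Deliberate ambiguity has also been studied in mechanism design (Di Tillio, Kos and Messner, 2017), persuasion (Beauchêne, Li and Li, 2019) and contracting (Dütting, Feldman, Peretz and Samuelson, 2024). Dütting, Feldman and Rashti (2025) bound the worst-case loss from limiting the size of an ambiguous contract, and Corollary 2 asks a similar question on average. The idea of devoting one element of the set to each threat appears in both the contracting papers and the airport example. We determine how many such elements a random game has room for.

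The value of classical commitment has been studied through worst-case ratios and experiments on random games (Letchford, Korzhyk and Conitzer, 2014; Conitzer, 2016). We know of no earlier average-case analysis of ambiguous commitment.

Our tools come from empirical process theory. The rates $\sqrt k$, $\sqrt{k\log k}$ and $k^{1-1/d}$ are familiar from optimal matching in dimension $d$. Our proof for $n=4$ borrows the multiscale stopping argument of Ajtai, Komlós and Tusnády (1984); see also Dudley (1982) and Talagrand (2014). Modifying many caps of a convex body independently is a device from discrepancy theory (Schmidt, 1975), although counting points in convex subsets of the simplex leads to the different exponent $1-2/n$.

Lemma 3 is the entropy bound of Bronshtein (1976). We need its dependence on the dimension, so we include a proof by the method of Kolmogorov and Tikhomirov (1959). The first step of Lemma 2 is related to the $L^2$ stability of gradients of convex functions (see Delalande and Mérigot, 2021).

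## 3 Model

### 3.1 Random Coupled Games

A leader with $n\ge2$ actions faces $k\ge2$ followers with $m\ge2$ actions each. If she plays $p\in\Delta_n$ and follower $i$ plays $y_i\in\Delta_m$, then he receives $p^\top B_iy_i$ and she receives $\sum_ip^\top A_iy_i$.

**Definition 1 (Random Coupled Game).** In the *independent model*, all entries of all $A_i,B_i\in\mathbb R^{n\times m}$ are independent standard Gaussians. In the *zero-sum model*, the $B_i$ are as before and $A_i=-B_i$. The leader sees all matrices before committing.

We work in the independent model unless stated otherwise.

**Definition 2 (Commitments and Values).** A *commitment* is a nonempty closed convex set $P\subseteq\Delta_n$. A follower with matrix $B$ responds with an element of
$$\mathsf{BR}(P,B)=\arg\max_{y\in\Delta_m}\min_{p\in P}p^\top By.$$
Let $\overline W(P)$ and $\underline W(P)$ be the maximum and minimum of $\min_{p\in P}\sum_ip^\top A_iy_i$ over $y_i\in\mathsf{BR}(P,B_i)$. Put
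$$\overline W=\sup_P\overline W(P),\qquad \underline W=\sup_P\underline W(P),\qquad V^*=\sup_{p\in\Delta_n}\overline W(\{p\}).$$

Thus $V^*$ is the classical value with ties broken for the leader. Under any tie-breaking rule, the optimal ambiguous value $W^*$ lies between $\underline W$ and $\overline W$. We prove lower bounds for $\underline W$ and upper bounds for $\overline W$. These values are suprema of jointly Borel functions over compact metric spaces, so they are Lebesgue measurable.

The letters $c,C$ denote positive constants that depend only on $m$ and may change between lines. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, $B^b$ for column $b$ of $B$, and $e_a$ for pure action $a$. We set
$$d=\max\{n-2,1\}.$$

### 3.2 Benchmarks

**Definition 3 (Dictator Value).** The *dictator value* is $\mathrm{DV}=\max_a\sum_i\max_bA_i(a,b)$.

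This is the leader's payoff if she chooses everyone's action, so $\overline W\le\mathrm{DV}$. Let $\mu$ be the expected maximum of $m$ independent standard Gaussians.

**Lemma 1.** *Parts (a) and (b) hold in both models, and (c) holds in the independent model.*

*(a) $\mu k\le\mathbb E\,\mathrm{DV}\le\mu k+\sqrt{2k\log n}$.*

*(b) The variances of $\underline W$ and of $\sup_{P\in\mathcal P}\overline W(P)$, for any fixed nonempty Borel family $\mathcal P$, are at most $Ck\log n$.*

*(c) $\mathbb EV^*$ and $\mathbb E\underline W$ are at least $\sqrt{k/\pi}$.*

*Proof.* (a) Each of the $n$ sums in DV has mean $\mu k$ and is a $\sqrt k$-Lipschitz function of Gaussian variables. Apply Gaussian concentration.

(b) Resampling follower $i$ changes each value by at most $\|A_i\|_\infty+\|A_i'\|_\infty$. Apply the Efron–Stein inequality.

(c) The responses to $e_1$ and $e_2$ are almost surely unique and pure. These two commitments therefore yield independent $N(0,k)$ payoffs, and the leader can take the larger. ∎

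## 4 Limits to the Ambiguity Advantage

We first bound what any commitment can achieve.

**Theorem 1.** *If $n\le e^k$, then $\mathbb EV^*\le C\sqrt{nk}$ and*
$$\mathbb E\overline W\le\begin{cases}C\sqrt k&n\le3,\\ C\sqrt k\log k&n=4,\\ Ck^{1-1/(n-2)}&n\ge5.\end{cases}$$

Roughly, moving a commitment by $\delta$ moves a random follower's response by $\sqrt\delta$, and there are $\exp(\delta^{-d/2})$ distinguishable commitments at resolution $\delta$. We make both statements precise with constants that do not depend on $n$.

Let $\operatorname{dist}(P,Q)$ be $\sqrt n$ times the Euclidean Hausdorff distance, and let $L(B)=n^{-1/2}\max_b|B^b|$. Let $R_\tau(P,B)$ be the set of $y$ whose guarantee $\min_{p\in P}p^\top By$ is within $\tau$ of the best guarantee. Write $w_\tau(P,B)\le2$ for its $\ell_1$-diameter. If $\operatorname{dist}(P,Q)\le\delta$, each guarantee differs by at most $\delta L(B)$ between $P$ and $Q$. Hence
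$$R_\tau(P,B)\subseteq R_{\tau+2\delta L(B)}(Q,B).\tag{1}$$
Finally, let $q(P)$ be the point of $P$ of least Euclidean norm.

**Lemma 2 (Stability of Maxmin Responses).** *For every fixed commitment $P$, every $\delta>0$ and a standard Gaussian matrix $B$,*
$$\mathbb E\,w_{\delta L(B)}(P,B)^2\le C\delta/|q(P)|^2.$$
*In particular, the response to $P$ is almost surely unique.*

The factor $|q(P)|^{-2}$ can be as large as $n$. It will cancel, because the leader's payoffs at $q(P)$ have scale $|q(P)|$.

*Proof.* **Step 1: linear perturbations.** Let $\psi$ be concave and continuous on $\Delta_m$, and let $\theta>0$. For $\gamma\in\mathbb R^m$, consider the points $y$ that maximize $\psi(y)+\langle\gamma,y\rangle$ to within $\theta$. Their coordinates $y_b$ fill an interval $I$, whose length we call $\ell_b(\gamma)$. We claim that, with the other coordinates of $\gamma$ fixed,
$$\int_{\mathbb R}\ell_b(\gamma)^2\,\mathrm d\gamma_b\le8\theta.\tag{2}$$

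Let $\Lambda(x,\gamma_b)\ge0$ be the loss in optimal value from imposing $y_b=x$, so that $I=\{x:\Lambda\le\theta\}$. The function $\Lambda(x,\cdot)$ is convex. Its derivative is $x^*-x$ almost everywhere, where $x^*$ is coordinate $b$ of a maximizer. A nonnegative convex function has total variation at most $2\theta$ on its $\theta$-sublevel set, so
$$\int|x^*-x|\,\mathbf 1[x\in I]\,\mathrm d\gamma_b\le2\theta.$$
Integrating over $x\in[0,1]$ and using $\int_I|x^*-x|\,\mathrm dx\ge\ell_b^2/4$ proves (2).

**Step 2: reduction to linear perturbations.** Let $\rho=|q(P)|$ and $\hat q=q(P)/\rho$. Then $\rho\le\langle p,\hat q\rangle\le1$ on $P$. Write $B=G+\hat q\gamma^\top$, where $\gamma=B^\top\hat q$ is standard Gaussian and independent of $G$. Fix $G$ and an integer $t\ge1$. We claim that
$$\int_{[-t,t]^m}w_\tau(P,B)^2\,\mathrm d\gamma\le Ct^m\tau/\rho^2.\tag{3}$$

This is trivial for $\tau\ge1$, so let $0<\tau<1$. On the cube, the follower's best guarantee $v(\gamma)$ stays within $t$ of $v(0)$. Cover its range by at most $3t/\tau$ intervals $[\beta,\beta+\tau]$. For one such interval, define
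$$\psi(y)=\min_{p\in P}\frac{p^\top Gy-\beta}{\langle p,\hat q\rangle},\qquad\text{so that}\qquad\psi(y)+\langle\gamma,y\rangle=\min_{p\in P}\frac{p^\top By-\beta}{\langle p,\hat q\rangle}.$$
Let $\tilde v(\gamma)$ be the maximum of the last expression over $y$. If $v(\gamma)\in[\beta,\beta+\tau]$, then $\tilde v(\gamma)\in[0,\tau/\rho]$, and the expression is at least $-\tau/\rho$ on $R_\tau(P,B)$. So $w_\tau\le\sum_b\ell_b$, with $\theta=2\tau/\rho$ in Step 1.

Fix $b$ and some $b'\ne b$. Substitute $\gamma=\gamma'+\omega\mathbf 1$ with $\gamma'_{b'}=0$. The length $\ell_b$ does not depend on $\omega$, while $\tilde v(\gamma)=\tilde v(\gamma')+\omega$. Hence, given $\gamma'$, the variable $\omega$ is confined to an interval of length $\tau/\rho$. Integrate $\gamma_b'$ by (2), and the other $m-2$ coordinates over $[-2t,2t]$. Each interval $[\beta,\beta+\tau]$ contributes at most $Ct^{m-2}\tau^2/\rho^2$, and (3) follows.

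**Step 3: averaging.** Where $t-1\le\|\gamma\|_\infty\le t$, the density of $\gamma$ is at most $e^{-(t-1)^2/2}$ and $L(B)\le L(G)+t$. Apply (3) with $\tau=\delta(L(G)+t)$, sum over $t$, and use $\mathbb EL(G)\le\sqrt m$. Letting $\delta\to0$ gives uniqueness. ∎

For a family $\mathcal P$ of commitments, let $H_{\mathcal P}(\delta)$ be the logarithm of the least number of parts of dist-diameter at most $\delta$ into which it can be split.

**Lemma 3 (Counting Commitments).** *Let $0<\delta\le1$. For the family of all commitments, $H_{\mathcal P}(\delta)\le(C/\delta)^{d/2}$. For those with at most $r$ extreme points, $H_{\mathcal P}(\delta)\le Crn\log(2/\delta)$.*

The proof is in Appendix A.1. We combine the two lemmas through the following inequality, which is Theorem 6.8 of Massart (2007) after rescaling.

> **Bracketing inequality.** Let $X_1,\dots,X_k$ be i.i.d., and let $\mathcal F$ be a finite class with $\mathbb E|f|^j\le\frac{j!}{2}K^j$ for all $f\in\mathcal F$ and integers $j\ge2$. Suppose that for each $\delta\in(0,1]$, the class is covered by at most $e^{H(\delta)}$ brackets $[f^-,f^+]$ with $\mathbb E(f^+-f^-)^j\le\frac{j!}{2}K^j\delta$ for all $j\ge2$. Then
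> $$\mathbb E\max_{f\in\mathcal F}\sum_i\big(f(X_i)-\mathbb Ef\big)\le CK\Big(\sqrt k\int_0^1\sqrt{\min\{H(u^2),k\}}\,\mathrm du+H(1)\Big).$$

**Lemma 4 (Value of a Family).** *Let $\mathcal P$ be a nonempty Borel family that contains $\{p\}$ whenever $p\in P\in\mathcal P$. Then*
$$\mathbb E\sup_{P\in\mathcal P}\overline W(P)\le C\sqrt k\int_0^1\sqrt{\min\{H_{\mathcal P}(u^2),k\}}\,\mathrm du+CH_{\mathcal P}(1).$$

*Proof.* Refine an optimal partition at scale $\delta$ according to the part that contains $\{q(P)\}$. This gives at most $e^{2H_{\mathcal P}(\delta)}$ *$\delta$-cells*. Within a cell, both the sets $P$ and the singletons $\{q(P)\}$ are at distance at most $\delta$. For $\eta\ge0$, put
$$f_{P,\eta}(A,B)=\eta L(A)+\max\{q(P)^\top Ay:\ y\in R_{2\eta L(B)}(P,B)\}.$$
Fix $\eta\in(0,1)$, and let $\mathcal F$ contain $f_{P,\eta}$ for one $P$ from each $\eta$-cell. The leader's worst case over $P$ is at most her payoff at $q(P)$. So (1) gives
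$$\sup_{P\in\mathcal P}\overline W(P)\le\max_{f\in\mathcal F}\sum_if(A_i,B_i).$$

If $\delta\ge\eta$ and $P,Q$ share a $\delta$-cell, then (1) also gives
$$|f_{P,\eta}-f_{Q,0}|\le g_{Q,\delta}:=2\delta L(A)+\|A^\top q(Q)\|_\infty\,w_{4\delta L(B)}(Q,B).$$
For $j\ge2$, we have $\mathbb EL(A)^j\le C^jj!$ and $\mathbb E\|A^\top q(Q)\|_\infty^j\le C^jj!\,|q(Q)|^2$. Since $A$ and $B$ are independent, Lemma 2 and $w\le2$ give $\mathbb Eg_{Q,\delta}^j\le C^jj!\,\delta$. Hence $f_{Q,0}\pm g_{Q,\delta}$, with one $Q$ per cell, are admissible brackets. For $\delta<\eta$, each member of $\mathcal F$ serves as its own bracket. The moment condition on $\mathcal F$ holds because $|f_{P,\eta}|\le L(A)+\|A^\top q(P)\|_\infty$.

Finally, $\mathbb Ef_{P,0}=0$, because the response is almost surely unique and is independent of $A$. Therefore $\mathbb Ef_{P,\eta}\le\mathbb Eg_{P,\eta}\le C\sqrt\eta$. Apply the bracketing inequality and let $\eta\to0$. ∎

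*Proof of Theorem 1.* For singletons, Lemmas 3 and 4 give $\mathbb EV^*\le C\sqrt{nk}+Cn$. This suffices if $n\le k$, and Lemma 1(a) covers $n>k$.

For all commitments, $H_{\mathcal P}(u^2)\le(C_0/u)^d$ for a constant $C_0\ge1$. The integral in Lemma 4 is $O(1)$ if $d=1$ and $O(\log k)$ if $d=2$. For $d\ge3$, split it at $u_0=C_0k^{-1/d}$. It is at most
$$\sqrt k\,u_0+\int_{u_0}^\infty(C_0/u)^{d/2}\,\mathrm du\le3\sqrt k\,u_0.$$
Thus $\mathbb E\overline W\le C(k^{1-1/d}+C_0^d)$. If $k\ge C_0^d$, then $C_0^d\le C_0k^{1-1/d}$ and we are done. Otherwise $k^{1/d}<C_0$, and Lemma 1(a) gives $\mathbb E\overline W\le Ck\le CC_0k^{1-1/d}$. ∎

## 5 Ambiguity Advantage

We now construct good commitments. In this section $n=d+2\ge4$.

The leader will collect her gain from the entries $\alpha_i=A_i(n,1)$ alone. Call a commitment *anchored* if each of its points has $p_n\ge1/3$ and $p_a\le1/d$ for all $a\le d$. For anchored commitments, the other entries cost her little even in the worst case.

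**Lemma 5 (Anchoring).** *Let $P$ be chosen from a fixed countable family of anchored commitments, as a measurable function of $(B_i,\alpha_i)_{i\le k}$. The responses $y_i$ are almost surely unique. If $\sum_i\alpha_iy_{i1}=\Gamma+N$ with $\Gamma\ge0$, then*
$$\mathbb E\underline W\ge\tfrac13\mathbb E\Gamma-\mathbb E|N|-3\sqrt k.$$

*Proof.* Uniqueness follows from Lemma 2 and countability. The payoff at $p\in P$ is $p_n(\Gamma+N)+\langle p,Z\rangle$, where $Z_a$ collects the terms $A_i(a,b)y_{ib}$ with $(a,b)\ne(n,1)$. Given all $B_i$ and $\alpha_i$, each $Z_a$ is a centered Gaussian of variance at most $k$. On $P$ we have $|\langle p,Z\rangle|\le|Z_n|+|Z_{n-1}|+\frac1d\sum_{a\le d}|Z_a|$, and this has mean at most $3\sqrt k$. ∎

For a payoff vector $z\in\mathbb R^n$ with $\lambda(z):=z_{n-1}-z_n>0$, define its *address* $\xi(z)\in\mathbb R^d$ by $\xi_a=(z_n-z_a)/\lambda(z)$. For a smooth convex function $h$ of the address, define $p_h(\zeta)\in\mathbb R^n$ as follows. Its first $d$ coordinates are $\nabla h(\zeta)$, its next coordinate is $\langle\zeta,\nabla h(\zeta)\rangle-h(\zeta)$, and its last coordinate makes the sum one. Expanding the inner product gives
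$$\langle p_h(\zeta),z\rangle=\Psi_h(z)+\lambda(z)\,D_h(\xi(z),\zeta),\tag{4}$$
where
$$\Psi_h(z)=z_n-\lambda(z)h(\xi(z)),\qquad D_h(\xi,\zeta)=h(\xi)-h(\zeta)-\langle\nabla h(\zeta),\xi-\zeta\rangle\ge0.$$
So among the points $p_h(\zeta)$, the worst for $z$ is the one at its own address.

Our basic choice is
$$h_0(\xi)=\frac1{4d}\sum_{a\le d}\big(\log(1+e^{\xi_a})-1\big).$$
Its gradient is $s(\xi)/(4d)$, where $s(\xi)_a=1/(1+e^{-\xi_a})$. The first $d$ coordinates of $p_{h_0}$ lie in $(0,\frac1{4d})$, the next lies in $[\frac{1-\log2}4,\frac14)$, and the last exceeds $\frac12$. Write $\|\cdot\|=|\cdot|/\sqrt d$ on $\mathbb R^d$. Since $0\preceq\nabla^2h_0\preceq I/(16d)$, the standard bounds for smooth convex functions give
$$\tfrac12\|s(\xi)-s(\zeta)\|^2\le D_{h_0}(\xi,\zeta)\le\tfrac1{32}\|\xi-\zeta\|^2.\tag{5}$$
In particular, $s$ is $\frac14$-Lipschitz.

### 5.1 Five or More Leader Actions

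**Theorem 2.** *If $n\ge5$, then $\mathbb E\underline W\ge c\,k^{1-1/(n-2)}$.*

Here we use only $h_0$ and drop the subscript. Call $z$ *regular* if $|z_n|\le1$, $\lambda(z)\in[1,2]$ and $\|(z_1,\dots,z_d)\|\le2$. The regular vectors form a convex set of Gaussian measure at least $c$, and $|\Psi|\le3$ on this set.

Consider a follower whose columns $B^1,B^2$ are regular. For $x\in[0,1]$, put
$$z(x)=xB^1+(1-x)B^2,\qquad \xi(x)=\xi(z(x)),\qquad F(x)=\langle p(\xi(x)),B^1-B^2\rangle.$$
The numerator of $\xi(x)$ is affine in $x$ and has $\|\cdot\|$-norm at most $3$. The quotient rule therefore gives $\|\xi'(x)\|\le9$. By (4),
$$(x'-x)F(x)=\Psi(z(x'))-\Psi(z(x))+\lambda(z(x'))\,D(\xi(x'),\xi(x)).\tag{6}$$
Adding the same identity with $x$ and $x'$ exchanged, and using (5), shows that $F$ is nonincreasing and $11$-Lipschitz.

Call the follower *steerable* if three conditions hold:

1. $B^1$ and $B^2$ are regular.
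2. $F(0)>0>F(1)$. We write $x^*$ for the least zero of $F$ and set $\xi^*=\xi(x^*)$.
3. Against $p(\xi^*)$, every action $b\ge3$ is strictly worse than actions 1 and 2.

**Lemma 6 (Steerable Followers Are Common and Spread Out).** *Let $d\ge3$. A follower is steerable with probability at least $c$. For every $s_0\in\mathbb R^d$ and $\theta\in(0,1]$,*
$$\Pr[\text{steerable and }\|s(\xi^*)-s_0\|\le\theta]\le(C\theta)^d.$$

*Proof.* Let $z\sim N(0,\sigma^2I)$ with $\sigma^2\in[\frac12,1]$. Condition on values of $z_{n-1},z_n$ that are compatible with regularity. The $\xi_a(z)$ are then independent Gaussians with mean in $[-1,1]$ and variance in $[\frac18,1]$. Each $s(\xi(z))_a$ therefore has density at most $C$. A $\|\cdot\|$-ball of radius $r$ has volume at most $(\sqrt{2\pi e}\,r)^d$. Hence
$$\Pr[z\text{ regular and }\|s(\xi(z))-s_0\|\le r]\le(Cr)^d.\tag{7}$$

For the first claim, let $\epsilon\in(0,1)$. By pigeonhole, there is an interval $J$ of length $\epsilon$ such that a column is regular and has $\Psi\in J$ with probability at least $c\epsilon$. By (7), with probability at least $c\epsilon\,(c\epsilon-(C\sqrt\epsilon)^d)$, both columns have this property and $\|s(\xi(1))-s(\xi(0))\|^2>2\epsilon$. As $d\ge3$, a small absolute $\epsilon$ bounds this probability below by a positive constant.

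On this event, (5) and (6) give $F(0)>0>F(1)$. Actions 1 and 2 earn $\Psi(z(x^*))\ge-3$ against $p(\xi^*)$. Each other action earns an independent centered Gaussian of variance $|p(\xi^*)|^2\ge\frac14$. So condition 3 holds with conditional probability at least $c$.

For the second claim, take a grid of at most $2/\theta$ points that comes within $\theta$ of every point of $[0,1]$. If the event occurs, then at some grid point $x$ the vector $z(x)$ is regular, $\|s(\xi(x))-s_0\|\le4\theta$, and $|F(x)|\le11\theta$.

Fix $x$, and let $\sigma^2=x^2+(1-x)^2$. By (7), the first two conditions have probability at most $(C\theta)^d$. Given $z(x)$, the vector $B^1-B^2$ is Gaussian with covariance $\sigma^{-2}I$. So $F(x)$ is conditionally Gaussian with variance at least $\frac14$, and the third condition has conditional probability at most $C\theta$. Summing over the grid finishes the proof. ∎

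*Proof of Theorem 2.* Let $\theta=k^{-1/d}/(2C)$, with $C\ge1$ from Lemma 6. Let $S$ consist of the steerable followers $i$ such that $\|s(\xi_i^*)-s(\xi_j^*)\|>\theta$ for every other steerable $j$. By Lemma 6 and independence, $\mathbb E|S|\ge ck(1-2^{-d})\ge ck/2$.

For $i\in S$, put $p_i=p(\xi_i^*)$. Choose an interval $[x_i^-,x_i^+]\subseteq[0,1]$ of length $\theta/5$ that contains $x_i^*$, and let $\bar x_i$ be its midpoint. These choices depend only on the followers' matrices. For $x$ in the interval, $\|\xi_i(x)-\xi_i^*\|<2\theta$. So for $j\in S\setminus\{i\}$, we have $\|s(\xi_i(x))-s(\xi_j^*)\|>\theta/2$, and (5) gives
$$D(\xi_i(x),\xi_i^*)<\theta^2/8<D(\xi_i(x),\xi_j^*).$$
By (4), follower $i$'s own point is his strict worst case throughout the interval:
$$\langle p_i,z_i(x)\rangle<\langle p_j,z_i(x)\rangle.\tag{8}$$

At $p_i$, follower $i$ is indifferent between actions 1 and 2. The point $p_i$ is in the relative interior of $\Delta_n$, and $B_i^1-B_i^2$ is not a constant vector. We can therefore move each $p_i$ to a nearby rational point $p_i'\in\Delta_n$ at which $\langle p_i',B_i^1-B_i^2\rangle$ has the sign of $\alpha_i$. We make the moves small enough to preserve (8), condition 3 and anchoring, and take the first suitable tuple in a fixed enumeration. The leader commits to the convex hull $P$ of the $p_i'$, or to $\{e_n\}$ if $S$ is empty.

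Suppose $i\in S$ and $\alpha_i>0$, and let $y^+=(x_i^+,1-x_i^+,0,\dots,0)$. The response $y_i$ satisfies
$$p_i'^\top B_iy_i\ \ge\ \min_{p\in P}p^\top B_iy_i\ \ge\ \min_{p\in P}p^\top B_iy^+\ =\ p_i'^\top B_iy^+.$$
Against $p_i'$, action 1 is strictly best and action 2 is second best. So this inequality forces $y_{i1}\ge x_i^+$. In the same way, $\alpha_i<0$ forces $y_{i2}\ge1-x_i^-$, and hence $y_{i1}\le x_i^-$.

We apply Lemma 5 with
$$\Gamma=\sum_{i\in S}\alpha_i(y_{i1}-\bar x_i)\ge\frac\theta{10}\sum_{i\in S}|\alpha_i|,\qquad N=\sum_{i\in S}\alpha_i\bar x_i+\sum_{i\notin S}\alpha_iy_{i1}.$$
The commitment does not depend on $\alpha_i$ for $i\notin S$. Each of the two sums in $N$ is therefore conditionally a centered Gaussian of variance at most $k$. We obtain $\mathbb E\underline W\ge ck^{1-1/d}-5\sqrt k$. By Lemma 1(c), $5\sqrt k\le5\sqrt\pi\,\mathbb E\underline W$, and the theorem follows. ∎

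### 5.2 Four Leader Actions

At $n=4$, steering at a single scale gains only order $\sqrt k$. The leader does better by bending the boundary of her commitment at about $\log k$ scales at once.

**Theorem 3.** *If $n=4$, then $\mathbb E\underline W\ge c\sqrt{k\log k}$.*

The proof is in Appendix A.2. Together with Lemma 1(c) and Theorems 1 and 2, it answers our first question.

**Corollary 1 (Expected Ambiguity Gap).** *Fix $n$ and let $k\to\infty$. For $W^*\in\{\underline W,\overline W\}$, the ratio $\mathbb EW^*/\mathbb EV^*$ is bounded if $n\le3$ and tends to infinity if $n\ge4$. For $n\ge5$, it has order $k^{1/2-1/(n-2)}$.*

By Lemma 1(b), $W^*/\mathbb EW^*\to1$ in probability for each fixed $n\ge4$. The advantage is thus present in most games.

The commitment in Theorem 2 has up to $k$ extreme points. Nearly that many are necessary.

**Corollary 2 (Good Commitments Are Large).** *Fix $n\ge5$ and let $r\ge2$. The best commitment with at most $r$ extreme points has expected value at most $C_n\sqrt k\,(r\log r)^{1/2-1/d}$, where $C_n$ depends on $n$ and $m$. A constant share of $\mathbb E\underline W$ therefore requires $r=\Omega(k/\log k)$.*

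*Proof.* Apply Lemma 4 and split the integral at $u_0=(r\log r)^{-1/d}$. Use the second bound of Lemma 3 below $u_0$ and the first bound above it. Both parts are at most $C_nu_0\sqrt{r\log r}$. Now compare with Theorem 2. ∎

## 6 Full Control

When $n$ has order $\log k$, Theorem 2 gives the leader a constant share of the dictator value. We now determine when she gets almost all of it.

### 6.1 The Threshold

**Theorem 4.** *Let $k\to\infty$ with $\log n=o(k)$.*

*(a) In either model, if $n/\log k\to\infty$, then $\mathbb E\underline W/\mathbb E\,\mathrm{DV}\to1$.*

*(b) In the independent model, if $n\le K\log k$ for a constant $K$, then $\limsup\mathbb E\overline W/\mathbb E\,\mathrm{DV}<1$.*

*(c) In the independent model, each of these two ratios tends to zero if and only if $n/\log k\to0$.*

In contrast, Theorem 1 shows that in the independent model a classical commitment needs $n=\Omega(k)$ to obtain a constant share.

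*Proof.* By Lemma 1(a), $\mathbb E\,\mathrm{DV}=(\mu+o(1))k$. Part (c) then follows from Theorems 1 and 2.

**(a)** Fix $\epsilon\in(0,1)$. Call follower $i$ *stubborn* if $\max_b|B_i(n,b)|>R$, where $R>0$ is chosen so that
$$\mathbb E\big[\max_b|A_i(n,b)|\,\mathbf 1[i\text{ stubborn}]\big]\le\epsilon.$$
Let $b_i=\arg\max_bA_i(n,b)$ be the action the leader wants from follower $i$. Call a row $a<n$ a *threat to $i$* if
$$B_i(a,b_i)\in[-2,-1]\qquad\text{and}\qquad B_i(a,b)\le-2-3R/\epsilon\ \text{ for all }b\ne b_i.$$
Each row is a threat to $i$ independently, with a probability $\pi_0>0$ that depends only on $\epsilon$ and $m$. Let $u_i$ be the uniform distribution on the threats to $i$.

For large $k$, we have $\pi_0(n-1)\ge24\log k$. By the Chernoff bound, every follower has at least $12\log k$ threats, except with probability $k^{-2}$. For $j\ne i$, the vector $u_j$ is independent of $(A_i,B_i)$. The Gaussian tail bound then shows that, except with total probability $O(k^{-2})$,
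$$|u_j^\top A_i^b|\le1\quad\text{and}\quad|u_j^\top B_i^b|\le1\qquad\text{for all }b\text{ and all }i\ne j.$$

On this event, the leader commits to the convex hull of the points $p_i=(1-\epsilon)e_n+\epsilon u_i$. Since $u_i^\top B_i^{b_i}\le-1$, the point $p_i$ is a worst case for follower $i$'s action $b_i$. If he is not stubborn, then against $p_i$ this action beats each other action by at least $3R-2R>0$. It is therefore his unique maxmin response.

At every $p_j$, the leader's payoff is consequently at least
$$(1-\epsilon)\sum_i\Big(\max_bA_i(n,b)-2\max_b|A_i(n,b)|\,\mathbf 1[i\text{ stubborn}]\Big)-\epsilon k-\max_i\|A_i\|_\infty.$$
This bound has mean at least $(\mu-C\epsilon)k-o(k)$. On the exceptional event she commits to $\{e_n\}$, which changes the estimate by $O(1)$ by Cauchy–Schwarz. Now let $\epsilon\to0$.

**(b)** We choose a small $\delta>0$ and then a smaller $\epsilon\in(0,\frac14)$, and split the commitments into two families.

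First consider commitments with $|q(P)|\le1-\epsilon$. For these, $\overline W(P)\le\sum_i\max_bq(P)^\top A_i^b$. For a fixed point $q$, this sum has mean $\mu k|q|$ and is $\sqrt k$-Lipschitz in the Gaussian entries. Take a net of such points at scale $1/k$ from Lemma 3 and apply Gaussian concentration. The expected supremum over this family is at most
$$(1-\epsilon)\mu k+C\sqrt{kn\log k}=(1-\epsilon)\mu k+o(k).$$

In any other commitment, every point has $\max_ap_a\ge|p|^2>1-2\epsilon$. So the commitment lies in the union $Z$ of the $n$ corners $(1-2\epsilon)e_a+2\epsilon\Delta_n$. Let $\mathcal P$ be the family of commitments contained in $Z$.

By sampling (Maurey's argument), each point of $\Delta_n$ is within $r^{-1/2}$ of an average of $r$ vertices. Put $\beta=16\epsilon^2/\delta^2\le1$, $N=\lceil K\log k\rceil$ and $r=\lceil\beta N\rceil$. Then $Z$ is covered by at most
$$n\binom{n+r-1}{r}\le N(2e/\beta)^{\beta N+1}$$
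balls of dist-diameter $\delta$. For small $\epsilon$ and large $k$, this number is at most $\sqrt k$. Classifying commitments by the balls they meet gives $H_{\mathcal P}(\delta)\le\sqrt k$. By Lemma 4, the expected supremum over $\mathcal P$ is at most $C\sqrt\delta\,k+o(k)$. This is below $\mu k/2$ for small $\delta$.

By Lemma 1(b), both suprema have standard deviation $o(k)$. Their maximum therefore has mean at most $(1-\epsilon)\mu k+o(k)$. ∎

### 6.2 Zero-Sum Games

Theorem 4(a) applies even when the followers' interests are opposed to the leader's. In that model, classical commitments are much weaker, and ambiguity helps already with two actions.

**Theorem 5.** *In the zero-sum model, $\mathbb EV^*\le\sqrt{2k\log n}$. For every fixed $n\ge2$,*
$$\liminf_{k\to\infty}\ (\mathbb E\underline W-\mathbb EV^*)/k>0.$$

*Proof.* A best-responding follower leaves the leader no more than his first action would. So $V^*\le\max_a\sum_iA_i(a,1)$, which gives the first claim.

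Now fix $n$, and let $u$ be the uniform strategy. By the uniform law of large numbers, $\mathbb EV^*/k\to-\min_p\mu|p|=-\mu/\sqrt n$.

The response $y(B)$ to the commitment $\Delta_n$ is almost surely unique by Lemma 2, and it is unchanged when the rows of $B$ are permuted. Hence all coordinates of $\mathbb E[By(B)]$ equal $\nu:=\mathbb E[u^\top By(B)]$. The law of large numbers gives $\mathbb E\underline W(\Delta_n)/k\to-\nu$.

We have $\nu\le\mathbb E\max_bu^\top B^b=\mu/\sqrt n$. To see that the inequality is strict, consider matrices near the one with $B^1=(10n,-1,\dots,-1)$, $B^2=\mathbf 1$ and all other columns $-\mathbf 1$. For these, action 1 is the unique best response to $u$, but it is not a maxmin response to $\Delta_n$. Such matrices have positive probability. ∎

So in the zero-sum model, a classical commitment needs $e^{\Omega(k)}$ actions to earn a constant share of the dictator value. An ambiguous commitment earns almost all of it with slightly more than $\log k$ actions.

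## A Appendix

### A.1 Additional Proofs from Section 4

*Proof of Lemma 3.* We work in $\sqrt n\,\Delta_n$ with the Euclidean Hausdorff distance. Every point of $\Delta_n$ is within $1/n$, in each coordinate, of a point of $\Delta_n\cap\frac1n\mathbb Z^n$. There are at most $4^n$ such points, so $4^n$ unit balls cover $\sqrt n\,\Delta_n$. Each ball splits into $(C/\delta)^n$ parts of diameter $\delta$. Recording the part of each extreme point proves the second claim.

For the first claim, classify a commitment through its intersections with these balls, noting which are empty. Since $n\le d+2$, it suffices to split the nonempty compact convex subsets $K$ of the unit ball of $\mathbb R^{d+1}$ into $\exp((C/\delta)^{d/2})$ parts of diameter $\delta$.

Let $f_K(x)$ be the Euclidean distance from $x$ to $K$. The function $g_K=f_K^2/2$ is convex and has a $1$-Lipschitz gradient. Let $\Sigma$ be the sphere of radius 2. Given a unit vector $u$, start at a maximizer of $\langle\cdot,u\rangle$ on $K$ and move in direction $u$ until reaching a point $x\in\Sigma$. Then
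$$f_K(x)=\langle x,u\rangle-\max_K\langle\cdot,u\rangle,\qquad f_{K'}(x)\ge\langle x,u\rangle-\max_{K'}\langle\cdot,u\rangle.$$
So the Hausdorff distance between $K$ and $K'$ is at most $\sup_\Sigma|f_K-f_{K'}|$. This is at most $\sup_\Sigma|g_K-g_{K'}|$, because $f_K,f_{K'}\ge1$ on $\Sigma$.

Let $t=\sqrt{\delta/3}$, and take a maximal $t$-separated subset of $\Sigma$. By volume, it has at most $(C/t)^d$ points. As $\Sigma$ is connected, we can order them so that each point after the first is within $2t$ of an earlier one. At each point, record the grid interval of length $t^2$ that contains $g_K$, and the grid cube of diameter $t$ that contains $\nabla g_K$.

Suppose two sets have the same record at a point. Within distance $2t$ of that point, their functions differ by at most $5t^2$ and their gradients by at most $5t$. By volume, a ball of radius $5t$ meets at most $C^d$ of the cubes. So each record after the first has at most $C^d$ possible values given the earlier ones, and the first has at most $(C/t)^{d+3}$. In total there are at most $\exp((C/t)^d)$ lists of records. Two sets with the same list satisfy $|g_K-g_{K'}|\le3t^2=\delta$ on $\Sigma$. ∎

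### A.2 Additional Proofs from Section 5

Let $n=4$ and $\Omega=[-5,5]^2$, and use the Frobenius norm for Hessians. Call a smooth function $f$ *admissible* if it is supported in $[0,1]^2$ and $|\nabla^2f|\le\kappa$ everywhere. We fix $\kappa>0$ so small that, for every admissible $f$, the function $h=h_0+f$ satisfies $\kappa I\preceq\nabla^2h\preceq I$ on $\Omega$, and $P_f=\operatorname{conv}p_h(\Omega)$ is an anchored commitment. This is possible because $f$ and $\nabla f$ are $O(\kappa)$.

Let $x_f(B)$ be the weight on action 1 in the response to $P_f$.

**Lemma 7 (Responses Detect Perturbations).** *For admissible $f$ and $\tilde f$,*
$$\mathbb E\,(x_f(B)-x_{\tilde f}(B))^2\ge c\int|\nabla(f-\tilde f)|^2.$$

*Proof.* Let $z(x)=xB^1+(1-x)B^2$, and write $\lambda(x)=\lambda(z(x))$ and $\xi(x)=\xi(z(x))$. Parametrize the first two columns by
$$\xi(0),\quad v=\xi(1)-\xi(0),\quad\lambda(0),\quad\lambda(1),\quad B(4,2),\quad\gamma=B(4,1)-B(4,2).$$
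We restrict to
$$\xi(0)\in[-3,-1]\times[-2,3],\quad v\in[5,6]\times[-1,1],\quad\lambda(0),\lambda(1)\in[1,2],\quad|B(4,2)|\le1,\quad|\gamma|\le C_1,$$
for a large constant $C_1$. On this region, the parameters have joint density at least $c$. With conditional probability at least $c$, action 2 strictly dominates all actions $b\ge3$, and we restrict to that event as well.

We have $\xi(x)=\xi(0)+t(x)v\in\Omega$, where $t(x)=x\lambda(1)/\lambda(x)$ and $t'\in[\frac14,4]$. By (4), $x_f$ maximizes $\gamma x-U_h(x)$, where $U_h(x)=\lambda(x)h(\xi(x))$. Since $\lambda$ and $\lambda\xi$ are affine in $x$,
$$U_h''=\lambda\,\xi'^\top(\nabla^2h)\,\xi'\in[c,C].$$
The points $\xi(0)$ and $\xi(1)$ lie outside the unit square. So $U_h'(0)$ and $U_h'(1)$ do not depend on $f$, and they lie in $[-C_1,C_1]$ if $C_1$ is large.

Let $\phi=f-\tilde f$ and $\tilde h=h_0+\tilde f$. Substitute $\gamma=U_h'(x)$ for $x\in[0,1]$. Then $x_f=x$ and $U_{\tilde h}'(x_{\tilde f})=U_h'(x)$, so $|x_f-x_{\tilde f}|\ge c|U_\phi'(x)|$. Therefore
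$$\int(x_f-x_{\tilde f})^2\,\mathrm d\gamma\ \ge\ c\int_0^1U_\phi'(x)^2\,\mathrm dx\ \ge\ c\int_0^1\langle\nabla\phi(\xi(0)+tv),v\rangle^2\,\mathrm dt.$$
For the last step, note that $U_\phi(0)=0$. The derivative of $\phi(\xi(x))=U_\phi(x)/\lambda(x)$ thus has $L^2$ norm at most twice that of $U_\phi'$.

For $t\in[0.4,0.5]$, the range of $\xi(0)$ translated by $tv$ contains $[0,1]^2$. Integrating over $\xi(0)$ gives at least $c\int\langle\nabla\phi,v\rangle^2$. Integrating over $v$ then proves the lemma. ∎

*Proof of Theorem 3.* By Lemma 1(c), we may assume that $k$ is large.

**A family of commitments.** Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^2$, and a large constant integer $M$. Let $J=\lfloor\frac1{20}\log_Mk\rfloor$ and $\eta=c_1/\sqrt J$, for a small constant $c_1$. At each level $j=1,\dots,J$, divide the unit square into squares $Q$ of side $\ell_Q=M^{-j}$, with lower left corners $o_Q$. Put
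$$\psi_Q(\xi)=\ell_Q^2\,\psi\big((\xi-o_Q)/\ell_Q\big),\qquad f_\sigma=\eta\sum_Q\sigma_Q\psi_Q.$$
Let $\mathcal S$ be the set of $\sigma$ with entries in $\{0,\pm1\}$ for which $f_\sigma$ is admissible. Then $0\in\mathcal S$ and $\log|\mathcal S|\le Ck^{1/10}$.

For arbitrary real coefficients $\sigma$, let $f_j$ be the level-$j$ part of $f_\sigma$. Within a level the supports are disjoint. So in $L^2$ norm,
$$\|f_j\|_2\le CM^{-j}\|\nabla f_j\|_2,\qquad\|\operatorname{tr}\nabla^2f_j\|_2\le CM^j\|\nabla f_j\|_2,$$
with $C$ independent of $M$. For $j<l$, integration by parts gives $|\int\langle\nabla f_j,\nabla f_l\rangle|\le CM^{j-l}\|\nabla f_j\|_2\|\nabla f_l\|_2$. For large $M$, it follows that
$$\int|\nabla f_\sigma|^2\ge\tfrac12\sum_j\|\nabla f_j\|_2^2\ge c\eta^2\sum_Q\ell_Q^4\sigma_Q^2.\tag{9}$$

**Comparison with a linear process.** Given the $B_i$, the variables $X_\sigma=\sum_i\alpha_ix_{f_\sigma}(B_i)$ form a centered Gaussian process on $\mathcal S$. The conditional variance of $X_\sigma-X_{\tilde\sigma}$ is a sum of $k$ independent terms in $[0,1]$. By Lemma 7 and (9), for $\sigma\ne\tilde\sigma$ its mean is at least
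$$ck\eta^2\sum_Q\ell_Q^4(\sigma_Q-\tilde\sigma_Q)^2\ \ge\ ck^{4/5}/\log k.$$
By the Chernoff bound and a union bound, with probability at least $\frac12$, all of these variances are at least half their means.

The Sudakov–Fernique inequality says that, of two centered Gaussian processes on a finite set, one with uniformly larger increment variances has the larger expected maximum. Let $\Gamma=\max_\sigma X_\sigma-X_0\ge0$, and let the $g_Q$ be independent standard Gaussians. Then
$$\mathbb E\Gamma\ge c\sqrt k\,\eta\ \mathbb E\max_{\sigma\in\mathcal S}\sum_Q\ell_Q^2\sigma_Qg_Q.\tag{10}$$

**Choosing the signs.** Let $K_j=\eta\sum\operatorname{sign}(g_Q)\nabla^2\psi_Q$, summed over the squares of level at most $j$. Call every level-1 square *alive*. A square of level $j>1$ is alive if its parent is alive and $|K_{j-1}|\le\kappa/2$ on the square. Set $\sigma_Q=\operatorname{sign}(g_Q)$ on alive squares and $\sigma_Q=0$ on the others.

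At a point off the grid lines, $\nabla^2f_\sigma=K_j$, where $j$ is the last level at which the point's square is alive. So $|\nabla^2f_\sigma|\le\kappa/2+C\eta\le\kappa$ if $c_1$ is small, and $\sigma\in\mathcal S$.

The function $K_{j-1}$ is $C\eta M^{j-1}$-Lipschitz, so it varies by at most $C\eta\le\kappa/4$ on a level-$j$ square. A square is therefore alive whenever $\max_l|K_l|\le\kappa/4$ at its center. At a fixed point, $(K_l)$ is a martingale with increments of norm at most $C\eta$. By Doob's inequality, the condition fails with probability at most $C\eta^2J/\kappa^2$, which is at most $\frac12$ for small $c_1$.

Whether $Q$ is alive is independent of $g_Q$, and $\sum\ell_Q^2=1$ on each level. Hence the expected maximum in (10) is at least $J/\sqrt{2\pi}$, and $\mathbb E\Gamma\ge c\sqrt{kJ}$.

The leader commits to $P_{f_\sigma}$ for a $\sigma$ that maximizes $X_\sigma$. Lemma 5, with $N=X_0$, gives $\mathbb E\underline W\ge c\sqrt{k\log k}-4\sqrt k$. This proves the theorem for large $k$. ∎
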